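# Inference in covariate-adjusted bipartite network models after filtering nodes by degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes of small degree are often deleted before a covariate-adjusted bipartite network model is fitted, so that the responses choose the sample. We determine what this does to the moment estimator of the regression coefficient. We consider dense networks with order $n$ nodes on each side, bounded parameters and covariates, and independent binary or count edges from an exponential family. The filter may be any sequential rule driven by degrees, such as a threshold or a $k$-core, that retains a positive fraction of the nodes and enough covariate variation. For canonical links, including the logistic and Poisson models, the usual bias-corrected inference remains valid at rate $1/n$, even conditionally on the deletion history. For every other link, the best worst-case rate attainable from the retained subgraph under an unknown filter is $n^{-1/2}$, and the moment estimator attains it. For known thresholds at which the expected degrees do not cluster, we identify an additional bias, which can be as large as the standard error, and we remove it.

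## 1 Introduction

A bipartite network records relations between two kinds of nodes, called actors and events. Users and films, buyers and products, and exporters and markets are familiar examples. Such data are commonly filtered before they are analysed. One deletes the nodes whose degrees fall below a threshold, keeps the most active nodes, or prunes repeatedly until every remaining degree is large.

Models with one parameter per node and a regression coefficient $\gamma$ for edge covariates were studied by Graham (2017), Dzemski (2019) and Yan et al. (2019), and in panel form by Fernández-Val and Weidner (2016). Wu, Wang and Yan (2026) treat bipartite networks with a general link by the method of moments. With order $n$ nodes on each side, the estimator of $\gamma$ has a standard error of order $1/n$ and an incidental-parameter bias of the same order. The theory of Wu, Wang and Yan concerns the whole network, whereas their data analysis keeps only the users and films of degree above 40. This suggests a question: *for which links does inference on $\gamma$ survive filtering by degree?*

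There is reason for doubt. A filter can favour nodes whose degrees exceed their expectations by order $\sqrt n$. Summed over the nodes, this is a disturbance of order $n^{3/2}$ in an estimating equation whose noise has order $n$. The usual bias correction is also in question, since it replaces squared degree errors by their expectations, and filtering changes those expectations.

Several recent papers consider selected networks. Yan, Li and Zhang (2026) raise the concern that trimming nodes of extreme degree causes selection bias, and they avoid trimming by penalization. Czarnowske and Stammann (2026) allow selection in two-way panels to respond to past outcomes, but exclude selection on the current shocks that shifts their mean. Auerbach, Auerbach and McKenzie (2026) widen confidence intervals for edge densities so that they cover simultaneously over all large groups. None of these gives the distribution of the estimator on a subgraph selected by its degrees.

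An older relevant fact is that, under a canonical link, conditioning on totals removes the node parameters (Andersen, 1970; Chamberlain, 1980). A conditional likelihood is therefore unaffected by selection on those totals. This does not give the distribution of the jointly fitted estimator, and it says nothing about other links.

In this paper we answer the question for dense networks with bounded parameters and integer-valued exponential-family edges. The filter must retain enough covariate variation (Condition 2).

1. We find the conditional limit law of the moment estimator after any sequential degree filter (Theorem 3). For canonical links, all terms involving the selected degree errors cancel. The usual inference is then valid, and the analyst need not know the filter (Theorem 4).
2. No other link has this property. Two values of $\gamma$ at distance of order $n^{-1/2}$ can give exactly the same distribution of the retained subgraph, even when 99% of the actors are kept (Theorem 2). The moment estimator attains this rate (Theorem 1).
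3. For known thresholds at which the expected degrees do not cluster, the rate $1/n$ is restored for every link. A new bias appears, which we compute and correct (Theorem 5).

The dichotomy recalls the special role of the logit in short panels (Chamberlain, 2010). Here, however, every link permits the rate $1/n$ before filtering.

Section 2 describes the model and the filters, and Section 3 the estimator. Section 4 states the theorems, Section 5 applies them to four models, and Section 6 concludes. All proofs are in the Appendix.

## 2 A covariate-adjusted bipartite network model with filtered nodes

There are $m$ actors and $n$ events. The edge weight between actor $i$ and event $j$ is $x_{ij}$, and the degrees are $d_i=\sum_jx_{ij}$ and $b_j=\sum_ix_{ij}$. The covariates $z_{ij}\in\mathbb R^p$ are treated as nonrandom, and $p$ is fixed. Put
$$\pi_{ij}=\alpha_i+\beta_j+z_{ij}^\top\gamma .$$
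The $x_{ij}$ are independent with mass functions $f(\cdot\mid\pi_{ij})$, where
$$f(x\mid\pi)=h(x)\exp\{\ell(\pi)x-A(\ell(\pi))\},\qquad x=0,1,2,\dots \tag{1}$$
The functions $h$ and $\ell$ are known, and $h(0),h(1)>0$. We assume that $\ell$ is three times continuously differentiable, has $\ell'>0$, and maps $\mathbb R$ into the interior of $\{A<\infty\}$.

Let $\mu(\pi)$, $v(\pi)$ and $\kappa(\pi)$ be the mean, variance and third cumulant. Then $\mu'=\ell'v$. The link is *canonical* if $\ell'$ is constant.

**Example 1** (Binary weights). Let $\mathbb P(x_{ij}=1)=F(\pi_{ij})$, where $F$ is a smooth distribution function with positive density. Then $\ell=\log\{F/(1-F)\}$. The link is canonical exactly when $F$ is logistic up to location and scale.

**Example 2** (Count weights). The Poisson law with mean $e^\pi$ is canonical. The negative binomial law with mean $e^\pi$ and known shape $\theta$ has $\ell'(\pi)=1/(1+e^\pi/\theta)$, so it is not canonical.

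A *block* is a set $I\times J$, where $I$ is a set of actors and $J$ a set of events. The *margins* of an array on a block are its row and column sums there.

**Definition.** A *degree filter* starts from the full block $S_0$. At stage $r$ it either stops, or deletes one node from $S_r$ to obtain $S_{r+1}$. Its decision may depend on the covariates, an independent random seed, the blocks $S_0,\dots,S_r$, the margins of $x$ on $S_r$, and all entries of $x$ outside $S_r$.

Let $\mathcal F_r$ denote this information. It increases with $r$, because earlier margins can be recovered from current margins and deleted entries. We write $S=I\times J$ for the final block and $\mathcal F$ for the information at stopping.

Every selection computed from $(d,b)$ is a degree filter. This includes fixed thresholds, retention of the most active nodes, and thresholds chosen after inspecting the degree histograms. The $k$-core is also a degree filter, as is repeated deletion of a node of minimum current degree. A filter may not inspect the individual edges inside the current block.

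## 3 Moment estimation

We apply the moment equations of Wu, Wang and Yan (2026) to the retained block. With $\hat\pi_{ij}=\hat\alpha_i+\hat\beta_j+z_{ij}^\top\hat\gamma$, they are
$$
\begin{gathered}
\sum_{j\in J}\{x_{ij}-\mu(\hat\pi_{ij})\}=0\quad(i\in I),\qquad
\sum_{i\in I}\{x_{ij}-\mu(\hat\pi_{ij})\}=0\quad(j\in J),\\
\sum_{(i,j)\in S}z_{ij}\{x_{ij}-\mu(\hat\pi_{ij})\}=0 .
\end{gathered}\tag{2}
$$
We set $\hat\beta_j=0$ for one retained event. This choice affects neither $\hat\pi$ nor $\hat\gamma$. For a canonical link, (2) gives the maximum likelihood estimator of an analyst who ignores the filter.

## 4 Asymptotic properties

### 4.1 Preliminaries

Products and ratios of arrays are entrywise. A sum with no range runs over the block under discussion, which is $S$ unless stated otherwise. For an array $e$, its margins are $e_{i\cdot}$ and $e_{\cdot j}$, its largest absolute margin is $|e|_*$, and its largest absolute entry is $\|e\|_\infty$. We write $\mu_{ij}=\mu(\pi_{ij})$, and similarly for other functions of $\pi$. Put
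$$\varepsilon=x-\mu,\qquad \rho=n^{-1/2}\log n .$$

An array is *additive* if it has the form $(a_i+a'_j)$. For positive weights $w$, let $\mathcal L_we$ be the $w$-weighted least squares additive fit to $e/w$. It is the unique additive array for which $w\mathcal L_we$ and $e$ have the same margins. Equivalently,
$$\sum te=\sum t\,w\,\mathcal L_we\qquad\text{for every additive }t. \tag{3}$$

Applying $\mathcal L_w$ coordinatewise, define
$$\tilde z=z-\mathcal L_{\mu'}(\mu'z),\qquad H=\sum\mu'\tilde z\tilde z^\top,\qquad \Sigma=\sum v\,\tilde z\tilde z^\top,$$
$$B=\frac12\sum\tilde z_{ij}\,\mu''_{ij}\Big\{\frac{v_{i\cdot}}{(\mu'_{i\cdot})^2}+\frac{v_{\cdot j}}{(\mu'_{\cdot j})^2}\Big\}.$$
For a block fixed in advance, $-H^{-1}B$ and $H^{-1}\Sigma H^{-1}$ are the usual bias and variance, in the form given by Fernández-Val and Weidner (2016). Replacing $\pi$ by $\hat\pi$ gives $\hat z,\hat v,\hat H,\hat\Sigma,\hat B$ in place of $\tilde z,v,H,\Sigma,B$. The usual bias-corrected estimator is
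$$\hat\gamma_{\rm bc}=\hat\gamma+\hat H^{-1}\hat B .$$

### 4.2 Consistency

The parameters, covariates and filter may all change with $n$. The constants $c_0,C_0>0$ below do not.

**Condition 1.** $n\le m\le C_0n$, $\max_{i,j}|\pi_{ij}|\le C_0$ and $\max_{i,j}\|z_{ij}\|_\infty\le C_0$.

**Condition 2.** With probability tending to one, $\sum_S(u^\top z-t)^2\ge c_0n^2$ for every unit vector $u\in\mathbb R^p$ and every additive array $t$.

Condition 2 says that the node effects do not absorb the retained covariates. It forces $|I|,|J|\ge2c_1n$ for some constant $c_1>0$. We impose no stability condition on the filter. In particular, $S$ need not be close to any nonrandom block.

**Theorem 1.** *Under Conditions 1 and 2, for every degree filter, (2) has a unique solution with probability tending to one, and*
$$\max_{(i,j)\in S}|\hat\pi_{ij}-\pi_{ij}|=O_p(n^{-1/2}\log n),\qquad \hat\gamma-\gamma=O_p(n^{-1/2}).$$

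For a noncanonical link, no estimator improves on the second rate in the worst case.

**Theorem 2.** *Suppose that the link is not canonical, and fix $\omega\in(0,1/4)$. Let $m=n$ be even, $p=1$ and $z_{ij}=\mathbf 1\{i+j\text{ is even}\}$. There are a constant $c>0$ and two sequences of parameters and degree filters, indexed by $s=0,1$, with the following properties for all large $n$.*

1. *Conditions 1 and 2 hold. All events are kept, and with probability tending to one so are at least $(1-\omega)m$ actors.*
2. *$|\gamma^{(1)}-\gamma^{(0)}|\ge2cn^{-1/2}$.*
3. *The retained data $(S,(x_{ij})_{(i,j)\in S})$ have the same law for $s=0$ and $s=1$.*

*Hence every estimator $\bar\gamma$ based on the retained data and the covariates satisfies*
$$\max_{s=0,1}\mathbb P_s\big(|\bar\gamma-\gamma^{(s)}|\ge cn^{-1/2}\big)\ge1/2 .$$

*Moreover, one filter can be taken to delete actors completely at random, and the other to keep each actor with a probability nondecreasing in its degree. In that case property 2 holds with $(n\log n)^{-1/2}$ in place of $n^{-1/2}$, and the two laws in property 3 are at total variation distance $o(1)$.*

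### 4.3 Asymptotic normality

We need a second residual, computed with the variances as weights, and two additive summaries of the retained degree errors:
$$\check z=z-\mathcal L_v(vz),\qquad \check\Sigma=\sum v\,\check z\check z^\top,\qquad \Delta=\mathcal L_{\mu'}\varepsilon,\qquad \eta=\mathcal L_v\varepsilon .$$
Put $\Lambda=\sum\tilde z\,v\,\eta$ and
$$K=\Lambda+\frac12\sum\check z_{ij}\kappa_{ij}\Big(\eta_{ij}^2-\frac1{v_{i\cdot}}-\frac1{v_{\cdot j}}\Big)-\frac12\sum\tilde z_{ij}\mu''_{ij}\big(\Delta_{ij}+\tilde z_{ij}^\top H^{-1}\Lambda\big)^2. \tag{4}$$
All these quantities are $\mathcal F$-measurable. Convergence in distribution *given $\mathcal F$* means that the conditional characteristic function converges in probability at every point. It implies unconditional convergence.

**Theorem 3.** *Under Conditions 1 and 2, for every degree filter,*
$$\check\Sigma^{-1/2}\{H(\hat\gamma-\gamma)-K\}\rightsquigarrow N(0,I_p)\quad\text{given }\mathcal F .$$

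The selected degree errors enter (4) three times. They enter linearly through $\Lambda$, quadratically through the skewness of the edges, and quadratically through the curvature of $\mu$. For a canonical link the first contribution vanishes and the other two cancel.

**Theorem 4.** *Suppose that the link is canonical. Under Conditions 1 and 2, for every degree filter,*
$$\hat\Sigma^{-1/2}\hat H(\hat\gamma_{\rm bc}-\gamma)\rightsquigarrow N(0,I_p)\quad\text{given }\mathcal F .$$
*In particular, $\hat\gamma-\gamma=O_p(1/n)$.*

Theorems 1, 2 and 4 settle the problem for an unknown filter under Conditions 1 and 2. The rate $1/n$ is attainable for all filters if and only if the link is canonical. Otherwise the optimal worst-case rate is $n^{-1/2}$.

We now turn to a known rule and an arbitrary link. For nonrandom integers $k$ and $l$, which may depend on $n$, let
$$I=\{i:d_i\ge k\},\qquad J=\{j:b_j\ge l\}. \tag{5}$$

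**Condition 3.** For every $s\ge1$,
$$\#\{i:|\mathbb Ed_i-k|\le s\sqrt n\}+\#\{j:|\mathbb Eb_j-l|\le s\sqrt n\}\le C_0s\sqrt n .$$

This holds, for example, when the expected degrees are evenly spread over a range of order $n$.

Let $I^0=\{i:\mathbb Ed_i\ge k\}$, $J^0=\{j:\mathbb Eb_j\ge l\}$ and $S^0=I^0\times J^0$. Let $\tilde z^0_{ij}=z_{ij}-a_i-a'_j$ be the residual $\tilde z$ computed on $S^0$. Extend $a$ and $a'$ to all nodes by requiring
$$\sum_{j\in J^0}\mu'_{ij}\tilde z^0_{ij}=0\ \text{ for all }i,\qquad \sum_{i\in I^0}\mu'_{ij}\tilde z^0_{ij}=0\ \text{ for all }j. \tag{6}$$
With $q=\lceil n^{1/4}\rceil$, define
$$G=\sum_{i=1}^m\mathbb P(d_i=k)\sum_{j\in J^0}\tilde z^0_{ij}v_{ij}+\sum_{j=1}^n\mathbb P(b_j=l)\sum_{i\in I^0}\tilde z^0_{ij}v_{ij},$$
$$\hat G=\frac1q\sum_{i:\,k\le d_i<k+q}\ \sum_{j\in J}\hat z_{ij}\hat v_{ij}+\frac1q\sum_{j:\,l\le b_j<l+q}\ \sum_{i\in I}\hat z_{ij}\hat v_{ij}.$$

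**Theorem 5.** *For the filter (5), under Conditions 1–3, we have $G=O(n)$, $\hat G-G=o_p(n)$ and*
$$\Sigma^{-1/2}\{H(\hat\gamma-\gamma)+B-G\}\rightsquigarrow N(0,I_p).$$
*Consequently,*
$$\hat\Sigma^{-1/2}\hat H(\hat\gamma_{\rm bc}-\hat H^{-1}\hat G-\gamma)\rightsquigarrow N(0,I_p).$$

The correction uses only the retained subgraph, the thresholds and the original degrees of the retained nodes. The term $G$ is a boundary effect, analogous to the extra degrees of freedom caused by hard thresholding (Tibshirani, 2015).

## 5 Applications

### 5.1 The logistic and Poisson models

Both models have $\ell(\pi)=\pi$, so $\hat\Sigma=\hat H$. In the logistic model,
$$\hat B=\frac12\sum\hat z_{ij}\hat v_{ij}\{1-2\mu(\hat\pi_{ij})\}\Big(\frac1{\hat v_{i\cdot}}+\frac1{\hat v_{\cdot j}}\Big).$$
In the Poisson model $\mu''=\mu'$, and $\mu'\tilde z$ has zero margins, so $B=\hat B=0$. Theorem 4 therefore gives the following.

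**Corollary 1.** *Under Conditions 1 and 2, after any degree filter, $\hat H^{1/2}(\hat\gamma_{\rm bc}-\gamma)\rightsquigarrow N(0,I_p)$ given $\mathcal F$ in the logistic model. In the Poisson model the same holds for the uncorrected $\hat\gamma$.*

### 5.2 The probit and negative binomial models

The following design shows that ordinary thresholds produce both kinds of bias. Let $m,n$ be even, $z_{ij}=\mathbf 1\{i+j\text{ is even}\}$ and $\beta_j=0$. Fix $\alpha_0$, $\gamma$ and $\lambda\ge0$, and set
$$\alpha_{2s-1}=\alpha_{2s}=\alpha_0+\lambda(2s/m-1/2),\qquad s=1,\dots,m/2 .$$
Subscripts 0 and 1 on a function denote its values at $\alpha_0$ and $\alpha_0+\gamma$. Use (5) with $k=\lceil n(\mu_0+\mu_1)/2\rceil$ and $l=0$. This keeps about half of the actors.

**Corollary 2.** *In this design, suppose that $\ell'_0\ne\ell'_1$.*

*(a) If $\lambda>0$, then Conditions 1–3 hold and*
$$\frac Gm\to\frac{v_0v_1(\ell'_0-\ell'_1)}{\lambda(\mu'_0+\mu'_1)^2}\neq0 .$$
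*Thus $\hat\gamma_{\rm bc}$ has an asymptotic bias of the order of its standard error.*

*(b) If $\lambda=0$, then for some $c>0$, with probability tending to one, $(\hat\gamma-\gamma)/(\ell'_0-\ell'_1)\ge cn^{-1/2}$. The coverage of the usual interval around $\hat\gamma_{\rm bc}$ tends to zero.*

For the probit model, $\ell'=\Phi'/\{\Phi(1-\Phi)\}$ is nonconstant, so such $\alpha_0$ and $\gamma$ exist.

For the negative binomial model, (2) is the Poisson pseudo-likelihood estimator and $B=0$. Since $\ell'$ is strictly decreasing, Corollary 2 applies whenever $\gamma\ne0$, and the bias has the sign of $\gamma$. In this design, an estimator that is free of incidental-parameter bias exaggerates the covariate effect once the actors of small degree are dropped.

## 6 Summary and discussion

In dense bipartite networks, the link determines the effect of filtering by degree. Under a canonical link, the retained subgraph can be analysed as though it had been fixed in advance. Under any other link, an unknown filter can reduce the attainable precision from $1/n$ to $n^{-1/2}$. A known threshold at which the expected degrees do not cluster can be corrected for.

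Our assumptions require bounded indices, so a threshold that deletes a positive fraction of the nodes has order $n$. The results do not cover sparse networks, the trimming of isolated nodes discussed by Yan, Li and Zhang (2026), or continuous weights. For noncanonical links we have a feasible correction only for the one-step rule (5), and not for the $k$-core. We have not studied finite-sample accuracy numerically.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line and do not depend on $n$. A block is *large* if both of its sides have at least $c_1n$ nodes. We use three standard results.

- **Bernstein's inequality.** Let $Y_1,\dots,Y_N$ be martingale differences with $\mathbb E(e^{c|Y_r|}\mid\text{past})\le C$. Then
$$\mathbb P\big(\max_r|Y_1+\dots+Y_r|>s\big)\le2\exp\{-c'\min(s^2/N,s)\}.$$
- **Latała (2005).** An $m\times n$ matrix with independent centred entries and uniformly bounded fourth moments has expected operator norm $O(\sqrt{m+n})$.
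- **Chatterjee (2009, Theorem 2.2).** Let $F$ be a polynomial of a standard Gaussian vector, with variance $\sigma^2>0$. Its total variation distance from the normal law with the same mean and variance is at most
$$2\sqrt5\,\sigma^{-2}(\mathbb E\|\nabla F\|^4)^{1/4}(\mathbb E\|\nabla^2F\|_{\rm op}^4)^{1/4}.$$

### A.1 Two deterministic lemmas

**Lemma 1.** *On a large block, with weights $w,w^*\in[c,C]$, the following hold.*

*(a) $\|\mathcal L_we\|_\infty\le C|e|_*/n$.*

*(b) If $e$ is the indicator of the cell $(i,j)$, then*
$$(\mathcal L_we)_{i'j'}=\mathbf 1\{i'=i\}/w_{i\cdot}+\mathbf 1\{j'=j\}/w_{\cdot j}+O(n^{-2}).$$

*(c) The residual $z^w=z-\mathcal L_w(wz)$ is bounded, and $\|z^w-z^{w^*}\|_\infty\le C\|w-w^*\|_\infty$.*

*Proof.* Write $\mathcal L_we=(a_i+a'_j)$. The row equations are
$$a_i=\frac{e_{i\cdot}}{w_{i\cdot}}-\sum_j\frac{w_{ij}}{w_{i\cdot}}a'_j .$$
Every averaging weight is at least $c/|J|$. Hence $\operatorname{osc}(a)\le C|e|_*/n+(1-c)\operatorname{osc}(a')$, where osc denotes maximum minus minimum. The column equations give the symmetric inequality, so both oscillations are at most $C|e|_*/n$. Each weighted row mean of $\mathcal L_we$ equals $e_{i\cdot}/w_{i\cdot}$, and (a) follows.

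For (b), let $t$ be the stated approximation. Then $|e-wt|_*=O(1/n)$, and we apply (a) to $e-wt$.

For (c), boundedness follows from (a). Since $wz^w$ has zero margins, $z^w-z^{w^*}=\mathcal L_{w^*}\{(w^*-w)z^w\}$, and (a) applies again. ∎

Part (b) is a version of the familiar approximate inverse in $\beta$-models. We also use the fact that an additive array $t$ can be written as $(a_i+a'_j)$ with $|a_i|,|a'_j|\le2\|t\|_\infty$.

**Lemma 2.** *Let the functions $g_{ij}$ satisfy $g_{ij}(0)=0$, $w_{ij}:=g'_{ij}(0)\in[c,C]$, and $|g''_{ij}|\le C$ on $[-c,c]$. Let $\mathcal V$ be a linear space of arrays whose $w$-orthogonal projection $\Pi$ has norm at most $C$ with respect to $\|\cdot\|_\infty$. Put $\delta^0=\Pi(\varepsilon/w)$. If $\|\delta^0\|_\infty$ is below a small constant, there is $\delta\in\mathcal V$ such that*
$$\sum t\{g(\delta)-\varepsilon\}=0\ \text{ for all }t\in\mathcal V,\qquad\|\delta-\delta^0\|_\infty\le C\|\delta^0\|_\infty^2 .$$

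*Proof.* Consider the map $\delta\mapsto\delta^0-\Pi[\{g(\delta)-w\delta\}/w]$ on the ball of radius $2\|\delta^0\|_\infty$ in $\mathcal V$. Its values are within $C\|\delta^0\|_\infty^2$ of $\delta^0$, and its Lipschitz constant is at most $C\|\delta^0\|_\infty$. It is therefore a contraction of this ball. Its fixed point has the stated properties. ∎

### A.2 Conditioning on the margins

Tilting followed by Fourier inversion is the method used to count matrices with given margins by Barvinok and Hartigan (2013); see also Isaev and McKay (2018). We prove directly the weighted statement that we need.

**Lemma 3.** *On a large block, take independent variables from the exponential family in (1), with natural parameters in a fixed compact subset of the interior of $\{A<\infty\}$. Suppose that their means have integer margins. Let $y_{ij}$ be the centred variables, with variances $v_{ij}$ and third cumulants $\kappa_{ij}$. Let $\Omega$ be the event that all margins of $y$ vanish. The following hold uniformly as $n\to\infty$.*

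*(a) $|\mathbb E(y_{ij}\mid\Omega)|\le C\rho$, and $\mathbb E\{F(y_{ij})\mid\Omega\}\le C\,\mathbb EF(y_{ij})$ for every $F\ge0$.*

*(b) If $a$ is a real array such that $\|a\|_\infty\le C$ and $va$ has zero margins, then*
$$\mathbb E\big(e^{\mathrm i\sum ay/n}\mid\Omega\big)=\exp\Big\{-\frac{\mathrm i}{2n}\sum a_{ij}\kappa_{ij}\Big(\frac1{v_{i\cdot}}+\frac1{v_{\cdot j}}\Big)-\frac1{2n^2}\sum a^2v\Big\}+o(1).$$

*Proof.* Let $\phi_{ij}$ be the characteristic function of $y_{ij}$, and put $t_{ij}=u_i+u'_j$. Fourier inversion gives
$$\mathbb E\big(e^{\mathrm i\sum ay/n}\mathbf 1_\Omega\big)=\int\prod\phi_{ij}(t_{ij}+a_{ij}/n), \tag{7}$$
where each $u_i$ and $u'_j$ is uniform on $\mathbb R/2\pi\mathbb Z$.

*Step 1: localization.* Let $\langle s\rangle$ be the distance from $s$ to $2\pi\mathbb Z$. The uncentred variables take each of the values 0 and 1 with probability at least $c$. Therefore
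$$|\phi_{ij}(s)|\le e^{-c\langle s\rangle^2}. \tag{8}$$
Put $\psi_{ij}(s)=\max\{|\phi_{ij}(s)|,e^{-C_1\langle s\rangle^2}\}$, with $C_1$ so large that $\psi_{ij}=|\phi_{ij}|$ on a fixed neighbourhood of zero. Then
$$e^{-C\langle s\rangle^2-C/n^2}\le\psi_{ij}(s+a_{ij}/n)\le e^{-c\langle s\rangle^2+C/n^2}. \tag{9}$$
Let $\Psi_a=\prod\psi_{ij}(t_{ij}+a_{ij}/n)$, and let $\nu$ be the probability measure with density proportional to $\Psi_a$.

Restricting all coordinates to $[-1/n,1/n]$ shows that $\int\Psi_a\ge e^{-Cn\log n}$. By (9), for a large constant $C_2$,
$$\sum\langle t_{ij}\rangle^2\le C_2n\log n \tag{10}$$
with $\nu$-probability at least $1-n^{-2}$. Choosing the row with the smallest sum in (10), we see that with at least this probability there is a point $s_0=s_0(u')$ such that $\sum_j\langle u'_j-s_0\rangle^2\le C\log n$.

Condition on any such $u'$. By (9), the unnormalized density of $u_i$ lies between
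$$n^{-C}e^{-Cn\langle u_i+s_0\rangle^2}\quad\text{and}\quad n^Ce^{-cn\langle u_i+s_0\rangle^2}.$$
Hence $\nu(\langle u_i+s_0\rangle>\rho\mid u')\le n^Ce^{-c\log^2n}$.

It follows that, outside a set of $\nu$-probability $O(n^{-2})$, all $u_i$ lie within $\rho$ of one point. By symmetry the same is true of the $u'_j$. By (10), some $\langle t_{ij}\rangle$ is at most $\rho$. Thus
$$\nu\big(\max\langle t_{ij}\rangle>5\rho\big)=O(n^{-2}). \tag{11}$$

The integrands depend only on $t$, so we may set one $u'_j$ equal to zero. The region $\max\langle t_{ij}\rangle\le5\rho$ is then identified with the convex set $D$ of real additive arrays with $\|t\|_\infty\le5\rho$. On $D$, the integrand of (7) has modulus $\Psi_a$. Elsewhere its modulus is at most $\Psi_a$.

*Step 2: expansion on $D$.* Let $\kappa^{(4)}$ denote the fourth cumulants, and put
$$Q(t)=\sum vt^2,\quad f_2=\frac1{2n}\sum a\kappa t^2,\quad f_3=\frac16\sum\kappa t^3,\quad f_4=\frac1{24}\sum\kappa^{(4)}t^4 .$$
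Since $\sum vat=0$, Taylor's formula gives, uniformly on $D$,
$$\sum\log\phi_{ij}(t_{ij}+a_{ij}/n)=-\frac Q2-\mathrm if_2-\mathrm if_3+f_4-\frac{\sum a^2v}{2n^2}+O(n^2\rho^5+n\rho^3+\rho). \tag{12}$$
The remainder is $o(1)$.

Let $t$ now be a standard Gaussian vector in the space of additive arrays with norm $Q^{1/2}$. By (3), its covariances are the entries described in Lemma 1(b), with $w=v$. They are $O(1/n)$ for two cells in a common row or column, and $O(n^{-2})$ otherwise. In particular, $\mathbb P(t\in D)\to1$ and $\mathbb E\|t\|_\infty^4=O(\rho^4)$. We treat the three polynomials in turn.

For $f_2$, the identity $\operatorname{Cov}(t_{ij}^2,t_{i'j'}^2)=2\operatorname{Cov}(t_{ij},t_{i'j'})^2$ gives $\operatorname{Var}f_2=O(1/n)$. Also
$$\mathbb Ef_2=\frac1{2n}\sum a_{ij}\kappa_{ij}\Big(\frac1{v_{i\cdot}}+\frac1{v_{\cdot j}}\Big)+O(1/n).$$

For $f_4$, the derivative on $D$ in a direction $\dot t$ is at most $C\rho^3\sum|\dot t|\le Cn\rho^3Q(\dot t)^{1/2}$ in absolute value. Extend $f_4$ from $D$ to a function $\bar f_4$ on the whole space with the same Lipschitz constant, which is $o(1)$. Gaussian concentration gives $\exp(\bar f_4-\mathbb E\bar f_4)\to1$ in $L^1$.

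For $f_3$, in the norm $Q^{1/2}$ we have $\|\nabla f_3\|^2\le C\sum t^4$ and $\|\nabla^2f_3\|_{\rm op}\le C\|t\|_\infty$. Therefore
$$\mathbb E\|\nabla f_3\|^4=O(1),\qquad \mathbb E\|\nabla^2f_3\|^4_{\rm op}=O(\rho^4).$$
The mean of $f_3$ is zero, and its variance $\sigma_3^2$ is bounded by the Poincaré inequality. If $\sigma_3^2\ge\rho^{1/2}$, apply Chatterjee's inequality; otherwise use $\mathbb E|f_3|\le\rho^{1/4}$. In both cases
$$\mathbb Ee^{-\mathrm if_3}=e^{-\sigma_3^2/2}+o(1),$$
which is bounded away from zero.

*Step 3: conclusion.* Let $Z=e^{\mathbb E\bar f_4}\int e^{-Q/2}$. The integral is over all real additive arrays, with the normalization of volume used in (7). The number $Z$ does not depend on $a$. By (11), (12) and Step 2, we have $\int\Psi_a=O(Z)$, and (7) equals
$$Z\Big[e^{-\sigma_3^2/2}\exp\Big\{-\mathrm i\,\mathbb Ef_2-\frac{\sum a^2v}{2n^2}\Big\}+o(1)\Big].$$
Dividing by the case $a=0$ proves (b). That case also shows that $\int\Psi_0\le C\,\mathbb P(\Omega)$.

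For (a), replace the factor $\phi_{ij}(t_{ij})$ in (7), with $a=0$, by $\mathbb E\{F(y_{ij})e^{\mathrm it_{ij}y_{ij}}\}$. Since $\psi_{ij}\ge c$ everywhere,
$$|\mathbb E\{F(y_{ij})\mathbf 1_\Omega\}|\le C\int\big|\mathbb E\{F(y_{ij})e^{\mathrm it_{ij}y_{ij}}\}\big|\,\Psi_0 .$$
For $F\ge0$ the inner modulus is at most $\mathbb EF(y_{ij})$, which gives the second claim. For $F(y)=y$ the inner modulus is periodic, Lipschitz and zero at the origin, so it is at most $C\langle t_{ij}\rangle$. The first claim now follows from (11). ∎

### A.3 The degree errors during filtering

As in the analysis of cores by Pittel, Spencer and Wormald (1996), deletion preserves a simple conditional law. Fix the random seed. Suppose that a second matrix agrees with $x$ outside $S_r$ and has the same margins on $S_r$. It then has the same margins on all earlier blocks, so it leads to the same decisions up to and including stage $r$. Consequently:

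> Given $\mathcal F_r$, the entries on $S_r$ have their original product law conditioned on their margins. The same holds on $S$ given $\mathcal F$.

Suppose that the current block is large and that $|\varepsilon|_*\le c_2n$ on it, for a small constant $c_2$. Apply Lemmas 1 and 2 to the space of additive arrays, with $g_{ij}(s)=A'(\ell_{ij}+s)-\mu_{ij}$. We obtain an additive array $\eta^\circ$ such that the means $\mu^\circ=A'(\ell+\eta^\circ)$ have the same margins as $x$, and
$$\|\eta^\circ\|_\infty\le C|\varepsilon|_*/n,\qquad\|\eta^\circ-\mathcal L_v\varepsilon\|_\infty\le C(|\varepsilon|_*/n)^2. \tag{13}$$
Adding an additive array to the natural parameters multiplies the joint mass function by a function of the margins. It therefore leaves the conditional law unchanged. Thus Lemma 3, with natural parameters $\ell+\eta^\circ$, describes the conditional law of $y=x-\mu^\circ$.

**Lemma 4.** *Under Conditions 1 and 2, $|\varepsilon|_*\le Cn\rho$ on $S$ with probability tending to one.*

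*Proof.* Let $M_r$ be the value of $|\varepsilon|_*$ on $S_r$. Let $r^*$ be the first stage at which the filter stops, or $S_r$ is not large, or $M_r>c_2n$. For $r<r^*$ and $(i,j)\in S_r$, Lemma 3(a) and (13) give
$$|\mathbb E(\varepsilon_{ij}\mid\mathcal F_r)|\le C(\rho+M_r/n),\qquad\mathbb E(e^{c|\varepsilon_{ij}|}\mid\mathcal F_r)\le C .$$

Follow the margin of $\varepsilon$ at one node, freezing it when that node is deleted or $r^*$ is reached. In each step it either stays fixed or loses a single entry, whose position is $\mathcal F_r$-measurable. Decompose this process into a martingale and a predictable part. There are at most $m+n$ steps and $m+n$ nodes. By Bernstein's inequality, with probability tending to one, $M_0\le n\rho$ and all these martingales stay within $n\rho$ of zero. On that event,
$$M_r\le Cn\rho+\frac Cn\sum_{s<r}M_s\qquad(r\le r^*).$$
The discrete Gronwall inequality gives $M_r\le Cn\rho=o(n)$ for $r\le r^*$. So the third reason for stopping does not occur. If the final block is large, neither does the second, and $S_{r^*}=S$. ∎

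### A.4 Proof of Theorem 1

Work on the events of Condition 2 and Lemma 4. There the eigenvalues of $H$, $\Sigma$ and $\check\Sigma$ lie in $[cn^2,Cn^2]$. Put $T=\sum\tilde z\varepsilon$.

By Latała's bound, the full matrix $\varepsilon$ and each coordinate of $z\varepsilon$ have operator norm $O_p(\sqrt n)$. Hence $\sum_Sz\varepsilon=O_p(n^{3/2})$. For the same reason, uniformly over blocks and additive $t$,
$$\Big|\sum t\varepsilon\Big|\le\|t\|_\infty\,O_p(n^{3/2}). \tag{14}$$
Since $z-\tilde z$ is bounded and additive, $T=O_p(n^{3/2})$.

Let $\mathcal V$ be spanned by the additive arrays and the coordinates of $z$. Its $\mu'$-orthogonal projection is
$$\Pi e=\mathcal L_{\mu'}(\mu'e)+\tilde z^\top H^{-1}\sum\mu'\tilde ze,$$
which is bounded in $\|\cdot\|_\infty$ by Lemma 1. By Lemmas 1 and 4,
$$\delta^0:=\Pi(\varepsilon/\mu')=\Delta+\tilde z^\top H^{-1}T$$
has $\|\delta^0\|_\infty=O_p(\rho)$. Lemma 2, with $g_{ij}(s)=\mu(\pi_{ij}+s)-\mu_{ij}$, gives a solution of (2) satisfying $\|\hat\pi-\pi-\delta^0\|_\infty=O_p(\rho^2)$.

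Any other solution $\bar\pi$ satisfies $\sum(\hat\pi-\bar\pi)\{\mu(\hat\pi)-\mu(\bar\pi)\}=0$. Since $\mu$ is strictly increasing, $\bar\pi=\hat\pi$. Condition 2 then makes $\hat\gamma$ unique.

Finally, expand $\sum\tilde z\{\mu(\hat\pi)-x\}=0$ to second order, and use $\sum\mu'\tilde z(\hat\pi-\pi)=H(\hat\gamma-\gamma)$. This gives
$$H(\hat\gamma-\gamma)=T-\frac12\sum\tilde z\mu''\big(\Delta+\tilde z^\top H^{-1}T\big)^2+O_p(n^2\rho^3). \tag{15}$$
The quadratic term is $O_p(n\log^2n)$, and $n^2\rho^3=o(n)$. Hence $\hat\gamma-\gamma=O_p(n^{-1/2})$. ∎

### A.5 Proof of Theorem 2

Choose $s_0,s_1$ with $\ell'(s_0)\ne\ell'(s_1)$. In model 0, set $\alpha_i=s_0$, $\beta_j=0$ and $\gamma=s_1-s_0$. In model 1, replace each $s_e$ by $\ell^{-1}\{\ell(s_e)+\tau\}$, for a small $\tau>0$. Then
$$\gamma^{(1)}-\gamma^{(0)}=\tau\{1/\ell'(s_1)-1/\ell'(s_0)\}+O(\tau^2).$$

Every natural parameter has increased by $\tau$. The laws $P_0,P_1$ of row $i$ therefore have a likelihood ratio that depends only on its degree:
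$$P_1/P_0=R(d_i),\qquad\log R(d)=\tau(d-\mathbb E_1d_i)+O(n\tau^2),$$
where the last term does not depend on $d$. Take $\tau=c'n^{-1/2}$. For small $c'$, Pinsker's inequality bounds the total variation distance between $P_0$ and $P_1$ by $\omega/2$.

Keep the actors independently, with probability $\min\{1,R(d_i)\}$ in model 0 and $\min\{1,1/R(d_i)\}$ in model 1. In both models, the probability that a row takes a given value and is kept equals $\min(P_0,P_1)$ at that value. The retained data therefore have the same law. Each actor is kept with probability at least $1-\omega/2$, so at least $(1-\omega)m$ actors are kept with probability tending to one.

On that event at least $n/4$ rows of each parity remain. The block then contains at least $n^2/8$ disjoint $2\times2$ checkerboards. Each contributes at least 1 to the sum of squares in Condition 2, so that condition holds. The bound for $\bar\gamma$ follows from the triangle inequality.

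For the last assertion, take $\tau=c'(n\log n)^{-1/2}$ and $p_0=1-\omega/2$. Keep each actor with probability $p_0$ in model 1, and with probability $\min\{1,p_0R(d_i)\}$ in model 0. The latter is nondecreasing in $d_i$. The two measures describing a kept row are $p_0P_1$ and $\min(P_0,p_0P_1)$. Their difference has mass at most $P_1\{R(d_i)>1/p_0\}$. For small $c'$ this is at most $2n^{-2}$, by Bernstein's inequality. Summing over the rows bounds the total variation distance by $O(1/n)$. ∎

### A.6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The array $\tilde z-\check z$ is additive, and $v\check z$ has zero margins. By (3),
$$T=\sum\check z\varepsilon+\sum(\tilde z-\check z)v\eta=\sum\check z\varepsilon+\Lambda .$$

The events of Condition 2 and Lemma 4 belong to $\mathcal F$. On them, use the tilt (13) and write $\varepsilon=y+(\mu^\circ-\mu)$. Since $\sum\check zv\eta^\circ=0$, Taylor's formula gives
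$$\sum\check z(\mu^\circ-\mu)=\frac12\sum\check z\kappa\eta^2+O(n^2\rho^3).$$

Let $v^\circ,\kappa^\circ$ be the tilted cumulants, and let $z^\circ=z-\mathcal L_{v^\circ}(v^\circ z)$. By Lemma 1(c), these three arrays differ from $v,\kappa,\check z$ by $O(\rho)$ uniformly. Since $y$ has zero margins, $\sum\check zy=\sum z^\circ y$. For fixed $u\in\mathbb R^p$, apply Lemma 3(b) to the bounded array $a=n\,u^\top\check\Sigma^{-1/2}z^\circ$. This yields
$$\check\Sigma^{-1/2}\Big\{T-\Lambda-\frac12\sum\check z_{ij}\kappa_{ij}\Big(\eta_{ij}^2-\frac1{v_{i\cdot}}-\frac1{v_{\cdot j}}\Big)\Big\}\rightsquigarrow N(0,I_p)\quad\text{given }\mathcal F .$$

In particular $T-\Lambda=O_p(n^2\rho^2)$. Replacing $T$ by $\Lambda$ inside the square in (15) therefore costs $O_p(n^2\rho^3)=o_p(n)$. By Markov's inequality, an $o_p(1)$ perturbation does not affect convergence given $\mathcal F$. The theorem now follows from (15). ∎

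*Proof of Theorem 4.* Let $\ell'\equiv c_*$. Then $\mu'=c_*v$ and $\mu''=c_*^2\kappa$. Consequently
$$\check z=\tilde z,\qquad\check\Sigma=\Sigma,\qquad\eta=c_*\Delta,\qquad\Lambda=0 .$$
Thus $\check z\kappa\eta^2=\tilde z\mu''\Delta^2$ in every cell, and (4) reduces to $K=-B=O(n)$. For any link, Theorem 1 and Lemma 1(c) give
$$\hat H-H=O_p(n^2\rho),\qquad\hat\Sigma-\Sigma=O_p(n^2\rho),\qquad\hat B-B=O_p(n\rho). \tag{16}$$
Now apply Theorem 3. ∎

### A.7 Proof of Theorem 5

We write $\tilde O$ and $\tilde O_p$ for bounds that omit a fixed power of $\log n$ and are uniform over the free indices. Each statement about actors has a symmetric counterpart for events.

*Step 1: local probabilities.* Let $Y$ be a sum of at least $cn$ distinct edge weights. Fourier inversion and (8) give
$$\max_s\mathbb P(Y=s)\le Cn^{-1/2},\qquad\max_s|\mathbb P(Y=s+1)-\mathbb P(Y=s)|\le C/n . \tag{17}$$
Take $Y=d_i-x_{ij}$. For integers $x\ge0$,
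$$\mathbb P(Y\ge k-x)=\mathbb P(Y\ge k)+x\,\mathbb P(Y=k)+O(x^2/n).$$
Also $\mathbb P(Y=k)=\mathbb P(d_i=k)+O(1/n)$. Therefore
$$\mathbb E(\varepsilon_{ij}\mathbf 1\{d_i\ge k\})=v_{ij}\,\mathbb P(d_i=k)+O(1/n). \tag{18}$$

Next, split $d_i$ into two independent halves. If $d_i=s$, one half deviates from its mean by at least $|s-\mathbb Ed_i|/2$. Chebyshev's inequality for that half and (17) for the other give
$$\mathbb P(d_i=s)\le Cn^{-1/2}\min\{1,\ n/(s-\mathbb Ed_i)^2\}. \tag{19}$$
Summing over dyadic ranges and using Condition 3, we get $\sum_i\mathbb P(d_i=s)=O(1)$ for $k\le s<k+q$. In particular $G=O(n)$.

*Step 2: borderline nodes.* Let $\partial I=\{i:|\mathbb Ed_i-k|\le n\rho\}$, and define $\partial J$ likewise. Both have size $\tilde O(n^{1/2})$. Put
$$\xi_i=\mathbf 1\{i\in I\}-\mathbf 1\{i\in I^0\},\qquad\zeta_j=\mathbf 1\{j\in J\}-\mathbf 1\{j\in J^0\}.$$
By Bernstein's inequality, with probability tending to one these vanish outside $\partial I$ and $\partial J$. Hence $S^0$ is large and $\tilde z^0$ is bounded. The same inequality shows that nodes outside $\partial I\cup\partial J$ contribute $o(1)$ to $G$. With probability tending to one they contribute nothing to $\hat G$.

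Define
$$U_i=\frac{\sum_{j\in J^0}\varepsilon_{ij}}{\sum_{j\in J^0}\mu'_{ij}},\qquad W_j=\frac{\sum_{i\in I^0}\varepsilon_{ij}}{\sum_{i\in I^0}\mu'_{ij}} .$$
Both are $\tilde O_p(n^{-1/2})$. For any bounded nonrandom array $g$,
$$\sum_j\zeta_jg_{ij}\varepsilon_{ij}=\tilde O_p(n^{1/4}),\qquad\sum_{i\in I^0}g_{ij}U_i=\tilde O_p(1),\qquad\sum_{i\in I}g_{ij}U_i=\tilde O_p(1). \tag{20}$$
In the first sum, the terms with $j\in\partial J$ are independent, and their means are $O(n^{-1/2})$ by (17) and (18). The second sum is a linear form in $\varepsilon$ with $O(n^2)$ coefficients of size $O(1/n)$. Bernstein's inequality handles both. The third sum differs from the second by $\tilde O(n^{1/2})$ terms of size $\tilde O_p(n^{-1/2})$.

On $S$, the $i$th row sum of the array $\varepsilon_{ij}-\mu'_{ij}(U_i+W_j)$ is
$$\sum_j\zeta_j\varepsilon_{ij}-U_i\sum_j\zeta_j\mu'_{ij}-\sum_{j\in J}\mu'_{ij}W_j=\tilde O_p(n^{1/4}).$$
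By (6), the margins of $\mu'\tilde z^0$ on $S$ are $\tilde O_p(n^{1/2})$. Lemma 1(a) now gives, on $S$,
$$\Delta_{ij}=U_i+W_j+\tilde O_p(n^{-3/4}),\qquad\tilde z=\tilde z^0-\mathcal L_{\mu'}(\mu'\tilde z^0)=\tilde z^0+\tilde O_p(n^{-1/2}). \tag{21}$$
Let $\Sigma^0$ and $B^0$ be $\Sigma$ and $B$ computed on $S^0$. It follows that $\Sigma-\Sigma^0=o_p(n^2)$ and $B-B^0=o_p(n)$.

*Step 3: the linear term.* Using (3) twice,
$$T=\sum_S\tilde z^0\varepsilon-\sum_S\mu'\tilde z^0\Delta .$$
By (6) and (20),
$$\sum_S\mu'_{ij}\tilde z^0_{ij}U_i=\sum_j\zeta_j\sum_{i\in I}\mu'_{ij}\tilde z^0_{ij}U_i=\tilde O_p(n^{1/2}),$$
and likewise with $W_j$ in place of $U_i$. The remainder in the first formula of (21) is additive, so it meets $\mu'\tilde z^0$ only through its margins. It contributes $\tilde O_p(n\cdot n^{1/2}\cdot n^{-3/4})$. Hence $T=\sum_S\tilde z^0\varepsilon+o_p(n)$.

Put $T^0=\sum_{S^0}\tilde z^0\varepsilon$. Then
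$$\sum_S\tilde z^0\varepsilon=T^0+\sum_i\xi_i\sum_{j\in J^0}\tilde z^0_{ij}\varepsilon_{ij}+\sum_j\zeta_j\sum_{i\in I^0}\tilde z^0_{ij}\varepsilon_{ij}+\sum_{i,j}\xi_i\zeta_j\tilde z^0_{ij}\varepsilon_{ij}.$$
The last term is $\tilde O_p(n^{3/4})$ by (20). In the second term we may restrict to $i\in\partial I$. Its summands are independent with variances $O(n)$, so it equals its mean plus $\tilde O_p(n^{3/4})$. By (18), that mean is the actor part of $G$ plus $\tilde O(n^{1/2})$. The third term is symmetric. Therefore
$$T=T^0+G+o_p(n)=O_p(n).$$

*Step 4: the quadratic term.* We now have $H^{-1}T=O_p(1/n)$ and $|S\triangle S^0|=\tilde O_p(n^{3/2})$. By (21), the quadratic term subtracted in (15) equals
$$\frac12\sum_{S^0}\tilde z^0_{ij}\mu''_{ij}(U_i+W_j)^2+\tilde O_p(n^{3/4}).$$
The cross products contribute $\tilde O_p(n^{1/2})$, by (20). After summing over $j$, the terms in $U_i^2$ are independent over $i$ and have bounded variances. The same holds for the terms in $W_j^2$. The expectations of these two sums add to $B^0$. Thus the quadratic term is $B+o_p(n)$, and
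$$H(\hat\gamma-\gamma)+B-G=T^0+o_p(n).$$
The vector $T^0$ is a sum of $O(n^2)$ independent centred terms with bounded third moments. Its covariance $\Sigma^0$ has eigenvalues of order $n^2$. Lyapunov's theorem gives the first limit.

*Step 5: estimation of $G$.* Put $e_i=\sum_{j\in J^0}\tilde z^0_{ij}v_{ij}=O(n)$. By Theorem 1, Lemma 1(c) and (21),
$$\sum_{j\in J}\hat z_{ij}\hat v_{ij}=e_i+\tilde O_p(n^{1/2})\qquad(i\in I).$$
By Step 1, the expected number of actors with $k\le d_i<k+q$ is $O(q)$. The actor part of $\hat G$ is therefore
$$\frac1q\sum_{i\in\partial I}e_i\mathbf 1\{k\le d_i<k+q\}+o_p(n).$$
The displayed sum has variance $O(n^2/q)$. By (17), its mean differs from $\sum_{i\in\partial I}e_i\mathbb P(d_i=k)$ by $O(q|\partial I|)=\tilde O(n^{3/4})$. Hence $\hat G-G=o_p(n)$. Together with (16), this gives the second limit. ∎

### A.8 Proof of Corollary 2

With probability tending to one, at least $cn$ actors of each parity are kept. Condition 2 follows by counting checkerboards as in A.5. Put
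$$\bar z_{ij}=z_{ij}-\frac{\mu'(\alpha_i+\gamma)}{\mu'(\alpha_i)+\mu'(\alpha_i+\gamma)} .$$
The array $\mu'\bar z$ sums to zero along each row. In each column it also sums to zero over every pair of rows $2s-1,2s$. Since $\mu'=\ell'v$,
$$\sum_j\bar z_{ij}v_{ij}=\frac n2\Big\{\frac{v_0v_1(\ell'_0-\ell'_1)}{\mu'_0+\mu'_1}+O(|\alpha_i-\alpha_0|)\Big\}. \tag{22}$$
We use the classical local limit theorem, which holds uniformly here by (8) and Taylor expansion at zero. With $\sigma_i^2=\operatorname{Var}d_i$, it states that
$$\mathbb P(d_i=k)=\sigma_i^{-1}\Phi'\{(k-\mathbb Ed_i)/\sigma_i\}+o(n^{-1/2}).$$

(a) The expected degrees of consecutive pairs differ by amounts between two positive constants, and $\mathbb Eb_j\ge cn$. So Condition 3 holds. The set $I^0$ consists of whole pairs, so $\tilde z^0=\bar z$. Near $k$, the spacing between pairs is asymptotic to $n\lambda(\mu'_0+\mu'_1)/m$. A Riemann sum, with the tails controlled by (19), gives
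$$\sum_i\mathbb P(d_i=k)=\frac{2m}{n\lambda(\mu'_0+\mu'_1)}+o(1).$$
Only actors with $\alpha_i-\alpha_0=o(1)$ contribute in the limit. The event part of $G$ is exponentially small. Combining these facts with (22) proves (a).

(b) The degrees $d_i$ are now independent and identically distributed. The numbers of retained actors of the two parities differ by $O_p(\sqrt n)$, so $|\mu'\bar z|_*=O_p(\sqrt n)$ on $S$. By Lemma 1(a) and (14),
$$T=\sum_i\mathbf 1\{d_i\ge k\}\sum_j\bar z_{ij}\varepsilon_{ij}+O_p(n).$$
The displayed sum has variance $O(n^2)$. By (18), its mean is
$$m\,\mathbb P(d_1=k)\sum_j\bar z_{1j}v_{1j}+O(n).$$
Since $\mathbb P(d_1=k)\asymp n^{-1/2}$, (22) shows that this mean has order $n^{3/2}$ and the sign of $\ell'_0-\ell'_1$. Equation (15) proves the lower bound. The bias correction and the length of the usual interval are both $O_p(1/n)$, so the coverage tends to zero. ∎
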